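# SAFE POLICY UPDATING WITH UNKNOWN PROPENSITIES: NEARLY INSTANCE-OPTIMAL SYMMETRIC CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-sample guarantees for safe policy updating usually need known logging propensities or an external bound on the error of fitted models. We study what the logs can certify when neither is available, assuming unconfoundedness, a known overlap constant, and finitely many actions and outcomes. We construct a confidence set for all overall and protected-subgroup policy values that is valid at every sample size. We compare it with *symmetric* procedures, which use a covariate only through a finite type and through its ties with other observations. On every instance, with high probability, each point of our set is the exact value vector of an instance that symmetric procedures cannot reliably distinguish from the truth with a slightly smaller sample. For fixed overlap and types, the loss is a polylogarithmic factor in sample size, with no additive error. This gives nearly instance-optimal confidence bounds and, against symmetric rules with small failure probability, nearly instance-optimal subgroup-safe deployments. For generic instances replicated over order $k$ covariate cells of an uncountable space, with positive subgroup tolerances, we find the exact limiting gain that symmetric rules can certify from $k^\beta$ observations. It is a step function of $\beta\in(0,1)$, given between its breakpoints by a hierarchy of moment problems, and unconfoundedness adds nothing when $\beta<2/3$. Finally, for nondegenerate binary instances we determine up to constants the best lower confidence bound of any procedure, even one that is handed the correct model.

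## 1 INTRODUCTION

Safe policy improvement replaces an incumbent decision rule only when logged data show that the replacement meets a performance requirement (Thomas et al., 2015; Metevier et al., 2019). Anonymous (2027) studies this task with a limit on the harm to each protected subgroup. With recorded logging propensities, that paper's procedure, DiSPU, certifies a candidate to accuracy about $\sqrt{p/n}$. Here $p$ is the probability that the candidate and the incumbent disagree, and $n$ is the audit size.

Many logs come from clinicians, caseworkers, or retired software, and contain no propensities. Appendix B of Anonymous (2027) covers such logs provided that someone supplies a valid upper bound on the bias of the doubly robust score. Product-rate conditions do not supply such a bound. The safety guarantee then depends on a number that the audit does not check.

Two extremes are well understood. If the covariates take a few values, each seen many times, stratification gives the usual parametric accuracy. If they are continuous and nothing is assumed about the propensities or regressions, uniformly consistent estimation is impossible (Robins & Ritov, 1997). Administrative data often lie between these extremes, with some covariate values occurring thousands of times and most occurring once or twice. A worst-case rate says little about what a particular data source can support. This leads to the following question:

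> *With no model for the propensities or outcomes, how much subgroup-safe improvement can be certified on a given instance, and can one procedure attain that amount on all instances?*

We answer this question, up to a polylogarithmic factor in sample size, for symmetric procedures. These may use the policies, the subgroup labels, a fixed finite summary of the covariates, and the pattern of ties among covariates. Our procedure imputes potential outcomes by exact matching in frequent cells. In the remaining cells it counts how often each pattern of actions and outcomes occurs. It then deploys the best mixture that is safe for every population consistent with these counts.

The paper makes three **contributions**. (i) We give a finite-sample confidence set that needs no nuisance certificate and is nearly optimal among symmetric procedures on *every* instance (Theorems 1–3). The comparison has no additive error, so it remains informative whether the attainable width is constant, of order $\sqrt{p/n}$, or smaller. (ii) For generic replicated instances with positive tolerances, we compute the exact limiting certifiable gain when there are fewer observations than cells (Theorem 4). It can change only at the sample sizes $k^{2/3},k^{3/4},k^{4/5},\dots$. (iii) For nondegenerate binary instances we drop symmetry and identify the extra term that unknown propensities add to the $\sqrt{p/n}$ width, however good the trained models are (Theorem 5).

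## 2 RELATED WORK

**Safe offline policy improvement.** High-confidence improvement has been studied for one constraint (Thomas et al., 2015), for fairness constraints (Metevier et al., 2019), and with paired scores that vanish where policies agree (Cho et al., 2025; Anonymous, 2027). We take the deployment problem from the last of these. Kallus & Zhou (2018) optimize the worst case over a confounding model chosen by the analyst, in the tradition of partial identification (Manski, 1990). Our worst case is over the unconfounded populations that a finite sample cannot exclude.

**Causal inference under weak assumptions.** Armstrong & Kolesár (2021) obtain optimal intervals when the regression lies in a known convex class. Liu et al. (2020) develop tests that can detect a large doubly robust bias. Zeng et al. (2024) show that, in the worst case over $k$ cells, estimating an average treatment effect takes $k$ observations up to a logarithmic factor. Lee & Weidner (2021) derive valid bounds by pooling a few observations with the same covariates, and Proposition 1(c) uses their polynomial idea. Lee & Barber (2021) find a $\sqrt k$ threshold for distribution-free regression inference. These works do not give one certificate that competes with procedures tailored to each instance.

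**Symmetric properties of distributions.** The closest technique is the canonical tester of Valiant (2011). We borrow its indistinguishability argument, which combines matching moments with the Poisson approximation of Roos (1999). The canonical tester loses an additive error and a subpolynomial factor in sample size. The general guarantees for profile likelihood apply at accuracies polynomially coarser than $n^{-1/2}$ (Acharya et al., 2017). Separating frequent from rare symbols is standard (Wu & Yang, 2016), and the exponent $2/3$ also arises in generalized uniformity testing (Batu & Canonne, 2017). We avoid additive error by reducing all frequent cells to a fixed number of Poisson counts, and by showing that every perturbation of their means is realized by an equally close causal model.

## 3 PROBLEM SETUP

**Observational logs.** We observe $N$ i.i.d. copies of $(X,A,Y)$. The covariate space $\mathcal X$ is any standard Borel space, possibly finite. There are $K\ge2$ actions, and outcomes lie in a finite set $\mathcal Y\subset[0,1]$ with $|\mathcal Y|\ge2$. Put $J:=K|\mathcal Y|$. A *cell* is a covariate value of positive probability.

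**Assumption 1** (Identification)**.** *Consistency, no interference, and unconfoundedness given $X$ hold. For a known $\kappa>0$, every action has conditional probability at least $\kappa$ given $X$.*

Let $\mathcal Q$ be the set of laws $q$ of $(A,Y)$ with $q_a:=\sum_y q(a,y)\ge\kappa$ for all $a$, and write $\bar y_a(q):=\sum_y y\,q(a,y)/q_a$. The model $\mathcal P$ consists of all laws of $(X,A,Y)$ whose conditional laws $q(x)$ lie in $\mathcal Q$. Other outcomes in $[0,1]$ can be randomly rounded to $\{0,1\}$. Safety then carries over, while optimality refers to the rounded data.

**Policies, subgroups, and types.** Fix deterministic policies $d_0=b,d_1,\dots,d_M$, where $b$ is the incumbent. Fix possibly overlapping subgroups $G_1,\dots,G_H\subseteq\mathcal X$ with tolerances $\Delta_s\ge0$, and put $G_0=\mathcal X$. A *type map* $\tau:\mathcal X\to\mathcal T$ has finite range and determines all policy actions and subgroup memberships. It may also record other features, such as binned predictions from independent training data.

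All policy values are functions of the vector $\Psi(P)=(\omega_t,\psi_{ta})_{t,a}$, where
$$\omega_t:=P(\tau(X)=t),\qquad \psi_{ta}:=E_P\big[\mathbf 1\{\tau(X)=t\}\,\bar y_a(q(X))\big].$$
For such a vector $\zeta$ and mixture weights $\theta$ in the simplex on $\{0,\dots,M\}$, define
$$F_s(\theta;\zeta):=\sum_{t\subseteq G_s}\sum_j\theta_j\big(\psi_{t,d_j(t)}-\psi_{t,b(t)}\big),\qquad \Omega_s(\zeta):=\sum_{t\subseteq G_s}\omega_t .$$
The gain of $\theta$ in population $s$ is $D_s(\theta)=F_s/\Omega_s$, and $D_{sj}$ denotes the gain of $d_j$. A pair $(\theta,\gamma)$ is *valid for* $\zeta$ if
$$F_0(\theta;\zeta)\ge\gamma\quad\text{and}\quad F_s(\theta;\zeta)\ge-\Delta_s\Omega_s(\zeta)\quad(1\le s\le H).$$
For a nonempty set $\mathcal C$ of such vectors, let
$$W(\mathcal C):=\max\{\gamma\in[0,1]:\text{some }(\theta,\gamma)\text{ is valid for every }\zeta\in\mathcal C\}.\tag{1}$$
The incumbent with $\gamma=0$ is always feasible. The oracle gain is $W^*=W(\{\Psi(P)\})$.

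**Definition 1** (Certified update)**.** *A rule with output $(\widetilde\theta,\widetilde W)$, $\widetilde W\in[0,1]$, is certified at level $\alpha$ if, for every $P\in\mathcal P$, its output is valid for $\Psi(P)$ with probability at least $1-\alpha$.*

The safe updates of Anonymous (2027) correspond to $\widetilde W=0$.

**Symmetric procedures.** Each observed covariate value has a count vector $i\in\mathbb N^J\setminus\{0\}$, which records how often it appears with each action and outcome. The *profile* of a sample lists, for each $(t,i)$, the number of covariate values of type $t$ with count vector $i$.

**Definition 2** (Symmetry)**.** *A procedure is symmetric if it depends only on the profile and on independent randomness. We write $\mathcal N_{n,\eta}(P)$ for the set of $Q\in\mathcal P$ under which the profile of $n$ observations is within total variation $\eta$ of its law under $P$.*

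Stratification, exact matching, and doubly robust estimation with cellwise nuisance estimates are symmetric. A symmetric competitor may be designed for the true instance, provided it stays valid on all of $\mathcal P$. When $\mathcal X$ is finite, any procedure becomes symmetric after a random shuffle and a random type-preserving relabeling of $\mathcal X$. Our comparisons then cover all procedures, averaged over relabelings of the instance.

## 4 CERTIFICATION BY MATCHING AND PROFILE COUNTS

Let $\ell$ be the smallest integer $\ell\ge6$ with $(4|\mathcal T|(\ell+1)^J+KN)e^{-\ell}\le\alpha$, and set
$$R:=2|\mathcal T|(\ell+1)^J,\qquad m:=\frac{\kappa N}{162\,\ell}.$$
Thus $\ell=O_J(\log(2N|\mathcal T|/\alpha))$. A *Poisson sample of intensity $\lambda$* has a Poisson$(\lambda)$ number of observations.

Let $S$ be a measure of mass at most one on triples $(x,a,y)$, with conditional laws in $\mathcal Q$. Its *spectrum* $\mu_S$ is its image under $x\mapsto(\tau(x),w(x),q(x))$, where $w(x):=S(X=x)$. Continuously distributed covariates have $w=0$. The expected profile of a Poisson process with intensity $\lambda S$ is $\varphi^\lambda(\mu_S)$, where
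$$\varphi^\lambda_{ti}(\mu):=\lambda\int_t e^{-\lambda w}(\lambda w)^{|i|-1}\frac{q^i}{i!}\,d\mu .\tag{2}$$
We use multi-index notation and $0^0=1$, and $\int_t$ restricts the integral to type $t$.

A pilot sample selects a set $\mathcal F$ of frequent cells. We describe the population outside $\mathcal F$ by a spectrum $\mu$. We describe the population inside $\mathcal F$ by masses $h_{t\mathbf y}$, indexed by a type and a vector $\mathbf y\in\mathcal Y^K$ of potential outcomes. The pair determines a vector $\zeta(\mu,h)$ through
$$\omega_t=\int_t d\mu+\sum_{\mathbf y}h_{t\mathbf y},\qquad \psi_{ta}=\int_t\bar y_a(q)\,d\mu+\sum_{\mathbf y}y_a h_{t\mathbf y}.\tag{3}$$
Given the counts $\Phi$ and $V$ of Algorithm 1, call $(\mu,h)$ *admissible* if the following hold.

1. $\mu=\mu_S$ for some $S$ carried by $\mathcal X\setminus\mathcal F$ whose cells have mass at most $1/m$.
2. $h\ge0$, it vanishes on types that do not meet $\mathcal F$, and $\sum_t\omega_t=1$.
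3. For all $t$, all $\mathbf y$, and all $i$ with $1\le|i|\le\ell$,
$$\big|\sqrt{\varphi^m_{ti}(\mu)}-\sqrt{\Phi_{ti}}\big|\le\sqrt\ell,\qquad\big|\sqrt{mh_{t\mathbf y}}-\sqrt{V_{t\mathbf y}}\big|\le\sqrt\ell.\tag{4}$$

**Algorithm 1** Safe policy updating with unknown propensities

**Input:** $N$ observations, policies, subgroups, tolerances, type map, $\kappa$, and $\alpha$.

1. Shuffle the data. Take disjoint Poisson samples: a *pilot* of intensity $16\ell m$, a *main* sample of intensity $m$, and a *donor* sample of intensity $64\ell m/\kappa$.
2. Let $\mathcal F$ contain the covariate values seen at least $8\ell$ times in the pilot.
3. Let $\Phi$ be the profile of the main sample outside $\mathcal F$.
4. Match each main observation in $\mathcal F$ to $K$ unused donors from its cell, one for each action. Let $V_{t\mathbf y}$ count the matches of type $t$ with donor outcomes $\mathbf y$.
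5. Set $\mathcal C:=\{\zeta(\mu,h):(\mu,h)\text{ admissible}\}$. If $m<1$, if the data or donors run out, or if this set is empty, use $\mathcal C:=\Psi(\mathcal P)$.

**Output:** $\mathcal C$ and a maximizer $(\widehat\theta,\widehat W)$ of (1).

The algorithm is symmetric, since the admissible pairs depend on $\mathcal F$ only through its size within each type. When every type is uncountable, $\mu$ may instead range over all finite measures on $\mathcal T\times[0,1/m]\times\mathcal Q$. The admissibility constraints are then linear, and Theorems 1–3 still hold (Appendix A.4).

## 5 THEORETICAL ANALYSIS

We first prove coverage, and then show that the confidence set contains only values that symmetric procedures cannot exclude. We next derive the consequences for deployment and evaluate the certifiable gain. The last subsection treats procedures that are not symmetric. All proofs are in Appendix A.

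### 5.1 Finite-Sample Validity

**Theorem 1** (Coverage)**.** *For every $P\in\mathcal P$ and every $N$, there is an event $\mathcal E$ of probability at least $1-\alpha$ on which $\Psi(P)\in\mathcal C$.*

The set retains the dependence on disagreement that is available with known propensities.

**Corollary 1** (Disagreement-dependent width)**.** *Suppose $m\ge1$. Let $p_j:=P(d_j\ne b)$ and $u_j:=P(d_j\ne b,\ w(X)\le1/m)$. On $\mathcal E$, every $\zeta\in\mathcal C$ assigns to $d_j$ an overall gain that differs from $D_{0j}$ by at most*
$$4\sqrt{p_j\ell R/m}+14\ell^2R/m+3u_j .$$

The term $3u_j$ gives up on all rare cells, and the actual width can be far smaller.

### 5.2 Instance Optimality

**Theorem 2** (Every retained value is indistinguishable from the truth)**.** *There is $c>0$, depending only on $J$, with the following property. Let $\eta\in(0,1)$ and*
$$1\le n\le\frac{c\,\kappa\,\eta^2}{|\mathcal T|\,\ell^{J+3}}\;N.\tag{5}$$
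*Then for every $P\in\mathcal P$, on the event $\mathcal E$,*
$$\Psi(P)\in\mathcal C\subseteq\{\Psi(Q):Q\in\mathcal N_{n,\eta}(P)\}.$$

The right-hand side is a finite-sample version of the identified set. A valid symmetric confidence set based on $n$ observations must contain each of its points with probability at least its confidence level minus $\eta$. Theorem 2 says that our set contains no other points. It places no condition on the number of cells, their masses, or the outcome variances.

There may be exponentially many types in $M+H$. A single contrast needs only the type map $\tau_{sj}=(b,d_j,\mathbf 1_{G_s})$, which takes at most $2K^2$ values.

**Corollary 2** (Simultaneous confidence bounds)**.** *Suppose each subgroup has positive probability. For each $(s,j)$, run Algorithm 1 with $\tau_{sj}$ at level $\alpha/(M(H+1))$. Let $\underline D_{sj}$ be the infimum of the gain of $d_j$ in population $s$ over the points of $\mathcal C$ with $\Omega_s>0$. Suppose*
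$$1\le n\le c'\kappa\eta^2N\big/\log^{J+3}\!\big(2NM(H+1)/\alpha\big),$$
*where $c'>0$ depends only on $J$. With probability at least $1-\alpha$, the following hold for all $(s,j)$:*

*(i) $\underline D_{sj}\le D_{sj}$.*

*(ii) Every $\tau_{sj}$-symmetric lower confidence bound for $D_{sj}$ with coverage $1-\alpha'$ on $\mathcal P$, computed from $n$ fresh observations, exceeds $\underline D_{sj}$ with probability at most $\alpha'+\eta$.*

These bounds can be used directly in the linear program of DiSPU. They need no external bias bound, and their cost in $M$ and $H$ is polylogarithmic.

### 5.3 Protected Safety and Optimal Deployment

**Theorem 3** (Optimal certified gain)**.** *Algorithm 1 is certified at level $\alpha$. Assume (5) and put $W_{n,\eta}(P):=W(\Psi(\mathcal N_{n,\eta}(P)))$. For every $P\in\mathcal P$:*

*(i) On $\mathcal E$, all subgroup constraints hold and $D_0(\widehat\theta)\ge\widehat W\ge W_{n,\eta}(P)$.*

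*(ii) Every symmetric rule that uses $n$ observations and is certified at level $\alpha'$ satisfies*
$$\Pr\nolimits_P\big(\widetilde W>W_{n,\eta}(P)\big)\le(M+1)(\alpha'+\eta).$$

*(iii) For every such rule and every $\gamma>W_{n,\eta}(P)$, there is $Q\in\mathcal N_{n,\eta}(P)$ under which its true gain is below $\gamma$ with probability at least $1/(M+1)-\alpha'-\eta$.*

Take $\alpha',\eta\le1/(4(M+1))$. Then Algorithm 1 certifies at least the median certified gain of every symmetric competitor, on every instance and for all tolerances, including zero. Part (iii) is a local minimax statement, and it also covers safe rules that report no gain.

### 5.4 The Exact Gain with Fewer Observations than Cells

Fix a *template* $P^\circ\in\mathcal P$ carried by finitely many cells, with spectrum $\mu^\circ$. Form $P_k$ by splitting each cell into $k$ cells of equal mass, with the same type and conditional law. Then $\Psi(P_k)=\Psi(P^\circ)$.

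The *moment functions of order at most $r$* are
$$(t',w,q)\mapsto\mathbf 1\{t'=t\}\,w^{|i|-1}q^i,\qquad t\in\mathcal T,\quad 1\le|i|\le r.$$
Let $\mathcal C_r$ be the set of vectors $\zeta(\mu,0)$, where $\mu$ ranges over the finitely supported measures on $\mathcal T\times[0,\infty)\times\mathcal Q$ that give these functions the same integrals as $\mu^\circ$. Put $W_r:=W(\mathcal C_r)$, so that $W_1\le W_2\le\dots\le W^*$.

Call the template *$r$-rich* if the vectors of these functions, evaluated at its cells, span the whole space. For $\kappa<1/K$, linear independence of monomials shows that almost every template with at least $\binom{J+r}{r}$ cells per type is $r$-rich.

**Theorem 4** (The moment hierarchy is sharp)**.** *Suppose every type is uncountable, and every subgroup has positive tolerance and positive probability under $P^\circ$. Fix $r\ge1$ and let $k\to\infty$.*

*(i) If $N=o(k^{r/(r+1)})$, then for each $\varepsilon>0$, every symmetric rule certified at level $\alpha$ satisfies $\Pr_{P_k}(\widetilde W\ge W_r+\varepsilon)\le(M+1)\alpha+o(1)$.*

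*(ii) Suppose $P^\circ$ is $r$-rich, $N=k^{\beta+o(1)}$ with $\frac{r-1}{r}<\beta<\frac r{r+1}$, and $\alpha\to0$ with $\log(1/\alpha)=k^{o(1)}$. Then $\widehat W\to W_r$ in probability under $P_k$.*

In this regime Algorithm 1 attains the optimal limit with no increase in sample size. The next result describes the levels.

**Proposition 1** (Levels of the hierarchy)**.** *In the setting of Theorem 4:*

*(a) $\mathcal C_1$ is the identified set obtained from the law of $(\tau(X),A,Y)$ when treatment may depend arbitrarily on the potential outcomes, subject to conditional probabilities of at least $\kappa$. Moreover, $W_2=W_1$.*

*(b) If $\kappa<1/K$ and $P^\circ$ is $r$-rich, then no coordinate $\psi_{ta}$ is constant on $\mathcal C_r$.*

*(c) Let $N=k^{\beta+o(1)}$ with $\frac{2g}{2g+1}<\beta<1$, and let $\alpha$ be as in Theorem 4(ii). For every template and every fixed polynomial $f$ of degree at most $g$ with $f(0)=1$, on $\mathcal E$,*
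$$\sup_{\zeta\in\mathcal C}|\psi_{ta}(\zeta)-\psi_{ta}(P^\circ)|\le\int_t f(wq_a)^2\,d\mu^\circ+o(1).$$
*In particular, $\widehat W\to W^*$ in probability if $P^\circ(X=x,A=a)$ takes at most $g$ values over the cells of each type, for each action.*

Repeated covariate values begin to appear at $N\approx\sqrt k$. By (a), symmetric rules still gain nothing from unconfoundedness until triples appear at $N\approx k^{2/3}$. The reason is that all the observed pairs could come from a small part of the population.

### 5.5 A Sharp Bound for Arbitrary Procedures

A trained model can distinguish among covariate values that a symmetric rule treats alike. If validity must hold whatever the training stage produces, the best case is a valid procedure designed for the true $P$.

Take binary actions and outcomes, and one candidate with overall gain $D$ and disagreement probability $p$. Let $w_1\ge w_2\ge\cdots$ be the masses of the cells in the disagreement region, padded with zeros. Define
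$$B_n(P):=\min_{g\in\{0,1,2,\dots\}}\Big\{\frac{\sqrt g}{n}+p-\sum_{x\le g}w_x\Big\},\qquad \epsilon_n(P):=\sqrt{p/n}+B_n(P).$$

**Theorem 5** (The price of unknown propensities)**.** *Let $\alpha\le1/8$ and $np\ge1$. Suppose that, on the disagreement region, $P$ has propensities at least $2\kappa$ and outcome means in $[\kappa,1-\kappa]$. There are $c_1,c_2>0$, depending only on $\kappa$ and $\alpha$, such that:*

*(i) Every lower confidence bound $L$ for $D$ that uses $n$ observations and has coverage $1-\alpha$ on $\mathcal P$ satisfies $\Pr_P(L\le D-c_1\epsilon_n)\ge5/8$.*

*(ii) Some such bound, constructed from $P$, satisfies $\Pr_P(L\ge D-c_2\epsilon_n)\ge5/8$.*

With $k$ equal cells in the disagreement region, $B_n=\min\{p,\sqrt k/n\}$. With continuous covariates, $B_n=p$ for every $n$. In that case no audit can supply a vanishing bias certificate, even when the fitted models are exactly right.

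## 6 A WORKED EXAMPLE

Take one uncountable type, no subgroups, and $\kappa=1/4$. The incumbent always takes action 0 and the candidate always takes action 1. There are $k$ equally likely cells. In each, the propensity is $1/2$ and the success probabilities of the two actions are $0.4$ and $0.6$, so $W^*=0.2$.

The same law of $(A,Y)$ arises if $Y(0)=Y(1)$ is a fair coin, and action 1 has probability $0.6$ for successes and $0.4$ for failures. Hence $W_1=W_2=0$. Theorems 4 and 5 and Proposition 1(c) give the last two rows below.

| Information available | Observations needed to certify a gain of $0.2-o(1)$ |
|---|---|
| Trusted propensities | Any $N\to\infty$ |
| A correct model that must be checked | $N/\sqrt k\to\infty$ |
| Neither, for a symmetric rule | $N=k^{2/3+o(1)}$ |

## 7 CONCLUSION

Under overlap and finite outcomes, one procedure certifies on every instance what any symmetric procedure can certify from a polylogarithmically smaller sample. Its accuracy ranges from the disagreement rate $\sqrt{p/n}$ to the bounds that hold under hidden confounding, with an exact moment hierarchy in between for rich templates.

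The results are statistical. The logarithmic exponent in (5) is large, and we have not implemented the procedure or analyzed its running time. Theorem 3 pays for the number of types and compares with rules whose failure probability is of order $1/M$ or less. We do not know the best dependence on these two quantities.

## A DETAILED PROOFS

### A.1 Auxiliary Results

We use three standard facts.

**(F1)** If $Z$ is a sum of independent Bernoulli and Poisson variables with finite mean $z$, then $\Pr(|\sqrt Z-\sqrt z|>\sqrt\ell)\le2e^{-\ell}$. This is Chernoff's bound combined with $x\log(x/z)-x+z\ge(\sqrt x-\sqrt z)^2$.

**(F2)** The total variation distance between vectors of independent Poisson variables with summable means $z$ and $z'$ is at most $\min\{\|z-z'\|_1,\|\sqrt z-\sqrt{z'}\|_2\}$.

**(F3)** (Roos, 1999; see also Valiant, 2011.) Let $\xi_x$ be independent random vectors, where $\xi_x$ equals the $c$-th unit vector with probability $p_{xc}$ and is zero with the remaining probability. The total variation distance from $\sum_x\xi_x$ to independent Poisson variables with the same means is at most
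$$C_0\sum_c\frac{\sum_xp_{xc}^2}{\sum_xp_{xc}},$$
where $C_0$ is universal and $0/0=0$. Truncation extends this to countable index sets with $\sum_{x,c}p_{xc}<\infty$.

**Lemma 1.** *If every cell of $S$ has $\lambda w\le\rho$, then the profile of a Poisson process with intensity $\lambda S$ is within total variation $C_0|\mathcal T|(e^{J\rho}-1)$ of independent Poisson variables with means $\varphi^\lambda(\mu_S)$.*

*Proof.* Cells contribute independently, and a cell has count vector $i$ with probability at most $\rho^{|i|}/i!$. The sum in (F3) is therefore at most $|\mathcal T|\sum_{i\ne0}\rho^{|i|}/i!=|\mathcal T|(e^{J\rho}-1)$. The atomless part of $S$ adds independent Poisson counts of singletons. □

**Lemma 2.** *For $P,Q\in\mathcal P$, the distance between the profiles of $n$ observations is at most twice the distance between the profiles of Poisson samples of intensity $2n$.*

*Proof.* From the Poisson profile, draw a uniform subsample of size $n$, or return a failure symbol if there are too few observations. Given success, the result has the law of the profile of $n$ observations. The failure probability is the same under $P$ and $Q$, and Chebyshev's inequality bounds it by $2n/(n+1)^2\le1/2$. Data processing gives the claim. □

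**Rounding.** Suppose every type is uncountable and $\mu$ is finitely supported. For a support point $(t,w,q)$ of mass $z$ with $w>0$, create $\lfloor z/w\rfloor$ cells of type $t$, mass $w$, and conditional law $q$. Spread the remaining mass, which is less than $w$, continuously over unused values of type $t$ with conditional law $q$. Spread support points with $w=0$ in the same way. This preserves $\zeta(\mu,0)$. Since $\sum_{t,i}\varphi^\lambda_{ti}$ is at most $\lambda$ times the total mass, rounding changes $\varphi^\lambda$ in $\ell_1$ norm by at most $2\lambda\sum w$, where the sum is over support points.

### A.2 Proof of Theorem 1

*Proof.* The case $m<1$ is immediate, so let $m\ge1$. Extend the data to an infinite i.i.d. sequence, so that the three samples are independent Poisson samples. Their total size has mean at most $81\ell m/\kappa=N/2$. It exceeds $N$ with probability at most $e^{-N/6}\le e^{-\ell}$.

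*The pilot.* At most $m$ cells have mass above $1/m$, and each is left out of $\mathcal F$ with probability at most $e^{-2\ell}$. A cell of mass at most $1/(8m)$ has pilot mean $z\le2\ell$. It enters $\mathcal F$ with probability at most
$$\Big(\frac{ez}{8\ell}\Big)^{8\ell}\le\frac z{2\ell}\,e^{-3\ell}.$$
The pilot means sum to at most $16\ell m$, and values that are not cells almost surely never repeat. So, except with probability $9me^{-\ell}$, all cells outside $\mathcal F$ have mass at most $1/m$ and all members of $\mathcal F$ have mass above $1/(8m)$. Condition on such a pilot. Then $|\mathcal F|\le8m$.

*The donors.* A cell in $\mathcal F$ has main-sample mean $z=mw>1/8$. For each action, its donor mean is at least $64\ell z$. By Chernoff's bound, the main count exceeds $32\ell z$ with probability at most $e^{-\ell}$. Each donor count falls below $32\ell z$ with probability at most $e^{-8\ell z}\le e^{-\ell}$. Thus the donors run out with probability at most $8m(K+1)e^{-\ell}$.

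*The counts.* Extend each list of donor outcomes to an infinite i.i.d. list, and give the $u$-th main observation in a cell the $u$-th entry of each of that cell's lists. This agrees with the algorithm when the donors suffice. By Poisson marking, the resulting $V_{t\mathbf y}$ is Poisson with mean $mh_{t\mathbf y}$, where
$$h_{t\mathbf y}:=\sum_{x\in\mathcal F,\ \tau(x)=t}\nu(x,\mathbf y),\qquad \nu(x,\mathbf y):=w(x)\prod_aP(Y=y_a\mid X=x,A=a).$$
Let $\mu$ be the spectrum of $P$ restricted to $\mathcal X\setminus\mathcal F$. Each $\Phi_{ti}$ is a sum as in (F1), with mean $\varphi^m_{ti}(\mu)$. There are at most $R$ inequalities in (4), so $(\mu,h)$ satisfies all of them except with probability $2Re^{-\ell}$.

Let $\mathcal E$ be the event that none of these failures occurs. Its complement has probability at most $(2R+KN)e^{-\ell}\le\alpha$. On $\mathcal E$ the pair $(\mu,h)$ is admissible, and (3) gives $\zeta(\mu,h)=\Psi(P)$. □

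Below, $(\mu,h)$ denotes this true pair. On $\mathcal E$, every admissible $(\mu',h')$ satisfies
$$\sum_{t,\mathbf y}\Big(\sqrt{h_{t\mathbf y}}-\sqrt{h'_{t\mathbf y}}\Big)^2\le\frac{4\ell R}m,\qquad \sum_{t,i}|i|\Big(\sqrt{\varphi^m_{ti}(\mu)}-\sqrt{\varphi^m_{ti}(\mu')}\Big)^2\le5\ell^2R.\tag{6}$$
The first bound follows from (4) and the triangle inequality. In the second, the terms with $|i|\le\ell$ contribute at most $4\ell^2R$ for the same reason. The other terms contribute at most 2, because every measure $\mu'$ of mass at most one with $w\le1/m$ satisfies
$$\sum_{t,\,|i|>\ell}|i|\,\varphi^m_{ti}(\mu')=m\int\Pr(\mathrm{Poi}(mw)\ge\ell)\,d\mu'\le m/\ell!\le1.$$

### A.3 Proof of Corollary 1

*Proof.* Only types on which $d_j\ne b$ contribute to the gain. The contribution of $\mu$ is at most $u_j$ in absolute value. The mass of $\mu'$ on type $t$ equals $m^{-1}\sum_i|i|\varphi^m_{ti}(\mu')$. By (6) and $z'\le2z+2(\sqrt z-\sqrt{z'})^2$, its mass on the disagreement types is at most $2u_j+10\ell^2R/m$.

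For the frequent cells, use
$$|z-z'|\le2\sqrt z\,|\sqrt z-\sqrt{z'}|+(\sqrt z-\sqrt{z'})^2.\tag{7}$$
By Cauchy–Schwarz and (6), the contributions of $h$ and $h'$ differ by at most $4\sqrt{p_j\ell R/m}+4\ell R/m$. Adding the three bounds proves the claim. □

### A.4 Proof of Theorem 2

*Proof.* Put $\rho:=2n/m$. For any prescribed $c_0>0$, condition (5) with $c$ small enough gives
$$\rho\,\ell^2R\le c_0\eta^2.\tag{8}$$
In particular $\rho<1$ and $m>1$. Work on $\mathcal E$ and fix an admissible $(\mu',h')$. We construct $Q\in\mathcal N_{n,\eta}(P)$ with $\Psi(Q)=\zeta(\mu',h')$.

*Construction.* Outside $\mathcal F$, let $Q$ be the measure $S$ with $\mu_S=\mu'$ that admissibility provides. Inside $\mathcal F$, write
$$\nu(x,\mathbf y)=h_{t\mathbf y}\,\nu(x\mid t,\mathbf y),\qquad t=\tau(x).$$
If $h_{t\mathbf y}=0$, take $\nu(\cdot\mid t,\mathbf y)$ to be a point mass at any member of $\mathcal F$ of type $t$. Types that do not meet $\mathcal F$ have $h=h'=0$ and can be ignored. Define
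$$\nu'(x,\mathbf y):=h'_{t\mathbf y}\,\nu(x\mid t,\mathbf y).$$
Given $(x,\mathbf y)$, draw $A$ from $P(A=\cdot\mid X=x)$ and report $(x,A,y_A)$. This kernel maps $\nu$ to the restriction of $P$ to $\mathcal F$. Define the restriction of $Q$ to $\mathcal F$ as the image of $\nu'$.

The action is independent of $\mathbf y$ given $x$, and the propensities are unchanged. Hence overlap holds, and this part of $Q$ contributes exactly $\sum_{\mathbf y}y_ah'_{t\mathbf y}$ to $\psi_{ta}$. The total mass of $Q$ is one. Thus $Q\in\mathcal P$ and $\Psi(Q)=\zeta(\mu',h')$.

We now compare Poisson samples of intensity $2n$. Under both $P$ and $Q$, the profile is the sum of two independent profiles, one from $\mathcal F$ and one from its complement.

*Frequent cells.* Under either law, the data in $\mathcal F$ can be generated as follows. Draw independent Poisson counts indexed by $(t,\mathbf y)$. For each unit, draw $x$ from $\nu(\cdot\mid t,\mathbf y)$ and apply the kernel above. Only the means of the initial counts differ between $P$ and $Q$, and they are $2nh$ and $2nh'$. By (F2) and (6), the distance is at most $\sqrt{4\rho\ell R}$.

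*Rare cells.* Let $\pi(i,i')$ be the probability that a count vector $i$ becomes $i'$ when each observation is retained with probability $\rho$. Poisson thinning gives, for every finite measure $\mu''$ and every $i'\ne0$,
$$\varphi^{2n}_{ti'}(\mu'')=\sum_{i\ne0}\pi(i,i')\varphi^m_{ti}(\mu'').$$
Also $\sum_{i'\ne0}\pi(i,i')\le\rho|i|$. Cauchy–Schwarz gives $(\sqrt{\sum z_i}-\sqrt{\sum z_i'})^2\le\sum(\sqrt{z_i}-\sqrt{z'_i})^2$. Therefore, by (6),
$$\Big\|\sqrt{\varphi^{2n}(\mu)}-\sqrt{\varphi^{2n}(\mu')}\Big\|_2^2\le\rho\sum_{t,i}|i|\Big(\sqrt{\varphi^m_{ti}(\mu)}-\sqrt{\varphi^m_{ti}(\mu')}\Big)^2\le5\rho\ell^2R.$$
All cells outside $\mathcal F$ have $2nw\le\rho$ under both laws, so Lemma 1 applies to both.

*Conclusion.* By (F2) and Lemmas 1 and 2, the profiles of $n$ observations are within distance
$$2\Big[\sqrt{4\rho\ell R}+\sqrt{5\rho\ell^2R}+2C_0|\mathcal T|(e^{J\rho}-1)\Big].$$
By (8), this is at most $\eta$ when $c_0$ is small enough. □

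**The relaxed confidence set.** Suppose every type is uncountable and $\mu'$ is an arbitrary finite measure on $\mathcal T\times[0,1/m]\times\mathcal Q$. By Carathéodory's theorem, we may replace it by a measure with at most $R$ support points that has the same integrals in (3) and (4). Inequality (6) holds for this measure. Define $Q$ outside $\mathcal F$ by rounding it. This changes $\varphi^{2n}$ by at most $2\rho R$ in $\ell_1$ norm, which adds $2\rho R$ inside the last bracket. Condition (8) controls this term as well. Coverage is preserved because the relaxed set is larger.

### A.5 Proof of Corollary 2

*Proof.* By a union bound, Theorem 2 applies to all $M(H+1)$ runs with probability at least $1-\alpha$. This gives (i). Fix such a realization and let $z>\underline D_{sj}$. Theorem 2 supplies $Q\in\mathcal N_{n,\eta}(P)$ with $D_{sj}(Q)<z$. A competing bound exceeds $z$ with probability at most $\alpha'$ under $Q$, and hence at most $\alpha'+\eta$ under $P$. Let $z\downarrow\underline D_{sj}$. □

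### A.6 Proof of Theorem 3

*Proof.* The output is valid for every point of $\mathcal C$, so Theorem 1 shows that the rule is certified. Since $W$ decreases as its argument grows, Theorem 2 gives (i).

Fix $\gamma>W_{n,\eta}(P)$. For $Q\in\mathcal N_{n,\eta}(P)$, let $\Theta_Q$ be the set of $\theta$ such that $(\theta,\gamma)$ is valid for $\Psi(Q)$. These are compact convex subsets of an $M$-dimensional simplex, and their intersection is empty. By Helly's theorem, there are $Q_0,\dots,Q_M$ with $\bigcap_u\Theta_{Q_u}=\emptyset$.

If $\widetilde W\ge\gamma$, the output is therefore invalid for some $\Psi(Q_u)$. For each $u$, this has probability at most $\alpha'$ under $Q_u$ and at most $\alpha'+\eta$ under $P$. Summing over $u$ and letting $\gamma$ decrease proves (ii).

For (iii), some $u$ has $\Pr_P(\widetilde\theta\notin\Theta_{Q_u})\ge1/(M+1)$. Under $Q_u$ this probability is at least $1/(M+1)-\eta$. Subgroup violations account for at most $\alpha'$ of it, and on the rest the gain is below $\gamma$. □

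### A.7 Proof of Theorem 4

*Proof of (i).* Take $\zeta\in\mathcal C_r$, represented by a measure $\bar\mu$. Replace $w$ by $w/k$ and round. This gives $Q_k\in\mathcal P$ with $\Psi(Q_k)=\zeta$.

Put $\lambda=2N=o(k)$. Before rounding, the expected profile has entries
$$\sum_{u\ge0}\frac{(-1)^u\lambda(\lambda/k)^{|i|+u-1}}{u!\,i!}\int_t w^{|i|+u-1}q^i\,d\bar\mu .$$
The entries of $q$ sum to one, so the integrand is a sum of moment functions of order $|i|+u$. The terms with $|i|+u\le r$ thus agree with those of $P_k$. Both measures have bounded support, so the absolute values of all the other terms sum to $O(\lambda^{r+1}/k^r)=o(1)$.

Rounding and Lemma 1 each contribute $O(\lambda/k)$. By (F2) and Lemma 2, the profiles of $N$ observations from $P_k$ and $Q_k$ are at distance $o(1)$. Helly's theorem gives $M+1$ fixed points of $\mathcal C_r$ such that no pair $(\theta,W_r+\varepsilon)$ is valid for all of them. The union bound of Appendix A.6 completes the proof. □

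For (ii) we first show that the confidence set determines the moments.

**Lemma 3.** *Let $N=k^{\beta+o(1)}$ with $(r-1)/r<\beta<1$, and let $\log(1/\alpha)=k^{o(1)}$. For large $k$, on $\mathcal E$, the set $\mathcal F$ is empty. Moreover, uniformly over admissible $\mu'$,*
$$\int_t(kw)^{|i|-1}q^i\,d\mu'=\int_tw^{|i|-1}q^i\,d\mu^\circ+o(1)\qquad(1\le|i|\le r).$$

*Proof.* We have $m=k^{\beta+o(1)}$ and $\ell,R=k^{o(1)}$. Every cell has mass at most $1/k<1/(8m)$, so $\mathcal F=\emptyset$ on $\mathcal E$.

Write $(i')_i$ for the multivariate falling factorial. The factorial moments of the Poisson law give
$$\sum_{i'}(i')_i\,\varphi^m_{ti'}(\mu')=m^{|i|}\int_tw^{|i|-1}q^i\,d\mu'.\tag{9}$$
Since $(i')_i\le|i'|^r$, the argument for (6) yields
$$\sum_{i'}(i')_i\Big(\sqrt{\varphi^m_{ti'}(\mu)}-\sqrt{\varphi^m_{ti'}(\mu')}\Big)^2\le4\ell^{r+1}R+2m\sum_{u\ge\ell}\frac{(u+1)^{r-1}}{u!}=k^{o(1)},$$
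where we used $m\le\ell!$.

Put $E_i:=m^{|i|}k^{1-|i|}$. This is at least $m^rk^{1-r}$, which grows as a positive power of $k$. For the true $\mu$, expression (9) equals $E_i\int_tw^{|i|-1}q^i\,d\mu^\circ\le E_i$. By (7) and Cauchy–Schwarz, its values at $\mu$ and $\mu'$ differ by at most $k^{o(1)}(1+\sqrt{E_i})$. Divide by $E_i$. □

*Proof of (ii).* Work on $\mathcal E$ and take an admissible $\mu'$. Replace $w$ by $kw$ and apply Carathéodory's theorem. This gives a finitely supported $\bar\mu$ with the same $\zeta$, whose moments of order at most $r$ are within $o(1)$ of those of $\mu^\circ$.

Fix $\varepsilon\in(0,1)$. By richness, there is a signed measure $\sigma$ on the support of $\mu^\circ$, of total variation $o(1)$, such that
$$(1-\varepsilon)\bar\mu+\varepsilon\mu^\circ+\sigma$$
has exactly the moments of $\mu^\circ$. For large $k$ this measure is nonnegative, so it defines a point of $\mathcal C_r$. That point is within $O(\varepsilon)+o(1)$ of $\zeta(\mu',0)$. Since $\varepsilon$ is arbitrary, $\sup_{\zeta\in\mathcal C}\mathrm{dist}(\zeta,\mathcal C_r)\to0$.

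Let $\theta$ attain $W_r$. Uniformly over $\zeta\in\mathcal C$,
$$F_0(\theta;\zeta)\ge W_r-o(1),\qquad F_s(\theta;\zeta)\ge-\Delta_s\Omega_s(\zeta)-o(1).$$
Each $\Delta_s\Omega_s(\zeta)$ is bounded away from zero. Moving an $o(1)$ fraction of the weight to the incumbent therefore restores all subgroup constraints. Hence $\widehat W\ge W_r-o(1)$ on $\mathcal E$, whose probability tends to one. Algorithm 1 is symmetric and certified, so (i) gives the matching upper bound. □

### A.8 Proof of Proposition 1

*Proof.* (a) The first-order moments are the law of $(\tau(X),A,Y)$. Given a confounded model as in the statement, represent each stratum $(t,\mathbf y)$ by the point $(t,0,q)$, where $q$ is the law of $(A,Y)$ in that stratum. This shows that its value vector lies in $\mathcal C_1$.

Conversely, given a measure representing a point of $\mathcal C_1$, draw $(t,w,q)$ from it. Then independently draw $A$ with probabilities $q_a$ and each $Y(a)$ from $q(a,\cdot)/q_a$. The probability of an action given the type and the potential outcomes is an average of numbers that are at least $\kappa$. This gives a confounded model with the same value vector.

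Now let $\bar\mu$ represent $\zeta\in\mathcal C_1$. Mix $\bar\mu$, with $w$ set to 0, and $\mu^\circ$, with $w$ replaced by $w/\varepsilon$, in proportions $1-\varepsilon$ and $\varepsilon$. The mixture has the first-order and second-order moments of $\mu^\circ$. So $(1-\varepsilon)\zeta+\varepsilon\Psi(P^\circ)\in\mathcal C_2$, and $\mathcal C_2$ is dense in $\mathcal C_1$. Validity is a closed condition in $\zeta$, which gives $W_2=W_1$.

(b) Choose support points $z_u$ of $\mu^\circ$ whose moment vectors form a basis. For any point $z$, let $c_u(z)$ be the coordinates of its moment vector in this basis. For small $\varepsilon>0$, the measure
$$\mu^\circ+\varepsilon\Big(\delta_z-\sum_uc_u(z)\delta_{z_u}\Big)$$
is nonnegative and has the moments of $\mu^\circ$. If $\psi_{ta}$ were constant on $\mathcal C_r$, then on type $t$ the function $\bar y_a(q)$ would be a linear combination of moment functions. Setting $w=0$ would make it linear on $\mathcal Q$. But moving mass from $(a,y)$ to $(a,y')$ changes it at rate $(y'-y)/q_a$, which is not constant when $\kappa<1/K$.

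(c) Write $\bar y_a=\bar y_a\{1-f(wq_a)^2\}+\bar y_af(wq_a)^2$. The factor $1-f(wq_a)^2$ is divisible by $wq_a$, which cancels the denominator of $\bar y_a$. After multiplying by $\sum_{a',y}q(a',y)=1$, both the first term and $f(wq_a)^2$ are linear combinations of moment functions of order at most $2g+1$. The second term lies between 0 and $f(wq_a)^2$. Lemma 3 with $r=2g+1$ gives the displayed bound.

For the last claim, choose $f$ to vanish at the values of $wq_a$ on the cells of type $t$. Then $\mathcal C$ shrinks to $\Psi(P^\circ)$, and the last step of Appendix A.7 gives $\widehat W\ge W^*-o(1)$. Also $\widehat W\le W^*$ on $\mathcal E$. □

### A.9 Proof of Theorem 5

On the disagreement region, call the candidate's action 1 and the incumbent's action 0. Write $e(x)$ for the propensity of action 1 and $f_a(x)$ for the outcome means under $P$. Constants $c$ and $C$ depend only on $\kappa$ and $\alpha$.

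*Proof of (i).* Suppose a mixture of $n$-sample laws from $\mathcal P$, each with gain at most $D-z$, has $\chi^2$ divergence at most $1/4$ from $P^{\otimes n}$. Its total variation distance is then at most $1/4$, so
$$\Pr\nolimits_P(L\le D-z)\ge1-\alpha-1/4\ge5/8.$$
It suffices to build such mixtures for $z=c\sqrt{p/n}$ and for $z=cB_n$.

For the first, lower $f_1$ by $c/\sqrt{np}$ on the disagreement region. The gain falls by $c\sqrt{p/n}$, and the divergence is at most $e^{2c^2/\kappa}-1$.

The second uses random signs, as in Robins et al. (2009). For $|\delta|\le\kappa/2$, set
$$e'=e+\delta,\qquad f_1'=f_1+\frac{e\delta}{e+\delta},\qquad f_0'=f_0+\frac{(1-e)\delta}{1-e-\delta}.$$
These values define a law in $\mathcal Q$, and
$$(f_1'-f_0')-(f_1-f_0)=-\frac{\delta^2}{(e+\delta)(1-e-\delta)}\le-4\delta^2.$$
The four probabilities of $(A,Y)$ are affine in $\delta$ with slopes at most 2 in absolute value, and each is at least $2\kappa^2$ at $\delta=0$. The likelihood ratio is therefore $1+\delta s$, with $E_P[s\mid X]=0$ and $|s|\le\kappa^{-2}$.

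Partition the disagreement region into blocks: its cells, and pieces of its atomless part of positive mass at most $n^{-2}$. Let $w_x$ be the mass of block $x$. Put $a_x:=\min\{nw_x,\lambda\}$, with $\lambda$ chosen so that $\sum_xa_x^2=1$. If $\sum_x(nw_x)^2\le1$, take $\lambda=\infty$ instead. On block $x$ use $\delta=\sigma_x\sqrt{ca_x/(nw_x)}$, with independent uniform signs $\sigma_x$. For two independent sign vectors,
$$1+\chi^2=E_{\sigma,\sigma'}\Big(1+\sum_x\sigma_x\sigma_x'\frac{ca_x}{nw_x}E_P[s^2\mathbf 1_x]\Big)^n\le\prod_x\cosh(c\kappa^{-4}a_x)\le e^{c^2\kappa^{-8}/2}.$$
This is at most $5/4$ for small $c$. Every choice of signs lowers the gain by at least $4c\Sigma/n$, where $\Sigma:=\sum_xa_x\le n$.

It remains to show that $B_n\le2\Sigma/n$. If $\lambda=\infty$, then $\Sigma/n=p\ge B_n$. Otherwise $1\le\lambda\Sigma$, so $\lambda\ge1/n$, and the blocks with $nw_x>\lambda$ are the $g$ largest cells for some $g$. We have $g\le\Sigma/\lambda\le\Sigma^2$, and the other blocks have total mass at most $\Sigma/n$. The claim follows. □

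*Proof of (ii).* Let $g$ attain $B_n$. If $g\ge1$, comparison with $g-1$ gives $w_g\ge1/(2n\sqrt g)$. Let $\mathcal D$ be the disagreement region, and let $\mathcal R$ be $\mathcal D$ with its $g$ largest cells removed. For a law $Q$, write $v^Q_{xo}$ for the probability of cell $x$ and action–outcome pair $o$. Put
$$\chi(Q):=\sum_{x\le g}\sum_o\frac{(v^Q_{xo}-v^P_{xo})^2}{w_x}.$$

Define the conditional laws of $P$ everywhere, with values in $\mathcal Q$. Its paired doubly robust score is
$$Z:=\mathbf 1_{\mathcal D}\Big[f_1-f_0+\frac{A(Y-f_1)}e-\frac{(1-A)(Y-f_0)}{1-e}\Big],\qquad|Z|\le2/\kappa .$$
For any $Q\in\mathcal P$, conditioning on $X$ gives
$$E_QZ-D(Q)=E_Q\Big[\mathbf 1_{\mathcal D}\,(e^Q-e)\Big(\frac{f_1^Q-f_1}{e}+\frac{f_0^Q-f_0}{1-e}\Big)\Big].$$
The integrand is at most $C\|q^Q-q^P\|_1^2$ in absolute value. In a cell $x$ we have $\max\{w_x,w_x^Q\}\|q^Q-q^P\|_1\le2\|v_x^Q-v_x^P\|_1$. Hence
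$$|E_QZ-D(Q)|\le C\{\chi(Q)+Q(\mathcal R)\}.\tag{10}$$

Draw a Poisson sample of intensity $n_0=n/16$, with counts $N_{xo}$. Form the statistic of Acharya et al. (2015),
$$U:=\sum_{x\le g}\sum_o\frac{(N_{xo}-n_0v^P_{xo})^2-N_{xo}}{n_0w_x}.$$
Accept if all five of the following hold:

1. The sample has at most $n$ observations.
2. At most $16n_0p$ of them lie in $\mathcal D$.
3. At most $16n_0P(\mathcal R)$ of them lie in $\mathcal R$.
4. $|\sum Z-n_0D(P)|\le(8/\kappa)\sqrt{n_0p}$.
5. $U\le6\sqrt g$.

Output $L=D(P)-c_2\epsilon_n$ on acceptance, and $L=-1$ otherwise.

For a Poisson variable $\xi$ with mean $z$, the variable $(\xi-z_0)^2-\xi$ has mean $(z-z_0)^2$ and variance $2z^2+4z(z-z_0)^2$. Thus $U$ has mean zero and variance at most $2g$ under $P$. By the Markov and Chebyshev inequalities, each condition fails with probability at most $1/16$ under $P$. So we accept with probability at least $5/8$.

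It remains to prove coverage. Under $Q$, the mean of $U$ is $u:=n_0\chi(Q)$. Write $u_{xo}$ for its summands. The lower bound on $w_g$ gives $v^Q_{xo}/w_x\le1+Cg^{1/4}\sqrt{u_{xo}}$, and so
$$\mathrm{Var}_Q\,U=\sum_{x,o}\Big[2\Big(\frac{v^Q_{xo}}{w_x}\Big)^2+4\frac{v^Q_{xo}}{w_x}u_{xo}\Big]\le C\big(g+\sqrt g\,u+g^{1/4}u^{3/2}\big).$$
Suppose we accept with probability greater than $\alpha$ under $Q$. Apply Chebyshev's inequality to conditions 2–5 in turn, using $np\ge1$. This gives
$$Q(\mathcal D)\le Cp,\quad Q(\mathcal R)\le C\{P(\mathcal R)+1/n\},\quad|E_QZ-D(P)|\le C\sqrt{p/n},\quad\chi(Q)\le C\sqrt g/n.$$
By (10) and $1/n\le\sqrt{p/n}$, we obtain $D(Q)\ge D(P)-c_2\epsilon_n$ when $c_2$ is large enough. So under every $Q\in\mathcal P$, either both possible outputs are valid lower bounds, or acceptance has probability at most $\alpha$. □
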